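# Exact regret asymptotics for continuous-time average-reward Markov decision processes with countably many states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regret minimization in continuous-time Markov decision processes under the average-reward criterion. For finite state spaces, Gao and Zhou proved an instance-dependent lower bound $C(\mathcal M)\log T$ and a logarithmic upper bound with a larger coefficient. We extend their lower bound to a class of countable-state models with unbounded rewards, and we give an algorithm whose finite-time regret matches it to leading order. Each state contributes as if it had its own horizon, namely the time that the optimal policy spends there. For finite models this shows that $C(\mathcal M)$ is the exact constant. For a single-server queue with unknown state-dependent service rates and linear holding cost, the optimal regret is an explicit multiple of $(\log T)^3$.

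## 1. Introduction

A controller of an unknown system has to try actions that look inferior in order to confirm that they are. The price of these trials is measured by the regret, which is the reward lost against a controller who knows the system. We ask for the smallest possible regret on a given continuous-time Markov decision process (CTMDP). Many CTMDPs come from queueing, where the state space is infinite and the costs are unbounded.

Gao and Zhou [6] treat finite CTMDPs that are irreducible under every policy. They show that an algorithm with regret $o(T^\alpha)$ for all models and all $\alpha>0$ satisfies
$$\liminf_{T\to\infty}\frac{\mathbb E R_T(\mathcal M)}{\log T}\ge C(\mathcal M)=\sum_{(s,a)}\frac{\phi^*(s,a)}{K(s,a)}.$$
Here $\phi^*$ is the suboptimality gap of an action, and $K$ is its Kullback–Leibler distance from becoming optimal. Their CT-UCRL algorithm has logarithmic regret, but its bound does not match $C(\mathcal M)$ and it needs known bounds on the holding time rates. Their open questions include countable state spaces, non-asymptotic lower bounds, and instance-optimal algorithms with finite-time guarantees.

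In discrete time, the exact constant for finite ergodic models is due to Burnetas and Katehakis [5], with further algorithms in [11, 12]. Boone and Maillard [4] and Boone [3] settle all finite communicating models. Graves and Lai [8] allow a general state space, but their learner chooses among finitely many control laws. For large or infinite queueing models, Anselmi, Gaujal and Rebuffi [2] obtain a square-root bound that does not grow with the number of states, and Adler and Subramanian [1] obtain a square-root Bayesian bound. To our knowledge, no exact instance-dependent rate is available when infinitely many states each have their own unknown parameters.

In that situation $C(\mathcal M)$ can be infinite, and logarithmic regret is then impossible. We show that the correct replacement for $C(\mathcal M)\log T$ is
$$\Lambda_T(\mathcal M)=\sum_{(s,a)}\frac{\phi^*(s,a)}{K(s,a)}\log\bigl(1+T\mu^*(s)\bigr),$$
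where $\mu^*$ is the stationary law under the optimal policy. Suppose that $O(n^d)$ states can be reached in $n$ jumps and that rewards grow with exponent $\beta$. Theorem 3.2 gives the lower bound $\Lambda_T-o((\log T)^{d+\beta+1})$. Theorem 4.2 gives one algorithm with regret at most $\Lambda_T+c(\log T)^{d+\beta+1/2}$ at every horizon. The setting of [6] is the case $d=\beta=0$, where the upper bound becomes $C(\mathcal M)\log T+c\sqrt{\log T}$.

For the lower bound we use a change of measure in the form given by Garivier, Ménard and Stoltz [7]. The difficulty is that the number of relevant alternatives grows with $T$, and most of them differ from $\mathcal M$ at a very rare state. We show that they all obey the same stability and gap bounds. The sharp result applies to algorithms whose guarantees are uniform under such bounds, a requirement similar in spirit to one in [7]. Proposition 4.5 shows that uniformity cannot be dropped.

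For the upper bound, the difficulty is that new states keep appearing. Each must be learned at a cost of $o(\log T)$ decisions while much of the model is still unknown. We prove that the best action at a state is determined, up to an exponentially small error, by the parameters near that state and near a reference state. The algorithm estimates locally, verifies its estimates, and explores further if verification fails. This three-part design follows [8] and Lattimore and Szepesvári [10], and the verification uses Robbins' mixture likelihood ratios [13].

The results cover all finite models of [6], queues with finitely many phases and bounded batches, and multidimensional systems that return to a reference state in uniformly bounded expected time. We assume that all policies are stable and that positive gaps are bounded below. General queueing networks are not covered.

Section 2 sets up the problem. Section 3 proves the lower bound, Section 4 presents and analyzes the algorithm, and Section 5 concludes.

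## 2. Formulation of Learning in Countable-State CTMDPs

The state space $\mathcal S$ is finite or countable, and the process starts in a reference state $0$. In state $s$ the agent chooses an action $a\in\mathcal A(s)$. We write $z=(s,a)$.

Each pair has a known finite successor set $\mathcal S^+(z)$ and an unknown rate vector $q_z$. This vector lies in a known convex set $Q_z\subseteq(0,\infty)^{\mathcal S^+(z)}$. With $|\cdot|$ the $\ell^1$ norm, the holding time is exponential with rate $\lambda(z)=|q_z|$. Independently of it, the next state is $j$ with probability $p(j|z)=q_z(j)/\lambda(z)$. The agent receives a known lump sum $r(z)$, and a known reward $r'(z)$ per unit of holding time.

The choice $Q_z=\{q>0:\lambda_{\min}\le|q|\le\lambda_{\max}\}$ gives the model of [6]. Taking the whole orthant means that no rate bounds are known.

An *algorithm* chooses actions from the observed history, possibly at random. A *policy* $\pi$ assigns one action to each state. A *cycle* runs from one decision at $0$ up to, but not including, the next.

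Write $s\to j$ if $j\in\mathcal S^+(s,a)$ for some $a$, and let $\operatorname{dist}$ be the directed distance in this graph. Put
$$\ell(s)=\operatorname{dist}(0,s),\qquad \delta(s,x)=\min\{\operatorname{dist}(s,x),\ell(x)\},\qquad \omega(s)=(1+\ell(s))^\beta .$$
The function $\delta$ satisfies the triangle inequality, and $\ell(x)\le\ell(s)+\delta(s,x)$.

Our first assumption concerns only the known data and is in force throughout.

**Assumption 2.1.** There are $d,\beta\ge0$ and an integer $J$ such that, for every $s$:

- (a) $\ell(s)<\infty$, $1\le|\mathcal A(s)|\le J$, and $|r(s,a)|,|r'(s,a)|\le J\omega(s)$ for all $a$.
- (b) For $n\ge1$, at most $Jn^d$ states $x$ satisfy $\operatorname{dist}(s,x)\le n$.
- (c) If $s\to j$, then, however the actions are chosen, the process started at $s$ visits $j$ within $J$ jumps with positive probability.

We set $\gamma=d+\beta$. The graph is *banded* if $\mathcal S$ is $\{0,1,2,\dots\}$ or an initial segment of it, every arc $s\to j$ has $|j-s|\le J$, and $\operatorname{dist}(s,x)\le J$ whenever $|x-s|=1$.

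The second assumption concerns the unknown model $\mathcal M=(q_z)_z$. A model satisfying it is called *$m$-stable*, where $m\ge1$.

**Assumption 2.2.** All rates $q_z(j)$ lie in $[1/m,m]$. There is a function $U\ge0$ with $U(0)=0$ and $|U(j)-U(s)|\le m$ on arcs, such that
$$\sum_jp(j|s,a)U(j)\le U(s)-1\qquad\text{for all }s\ne0\text{ and all }a. \tag{2.1}$$
If the graph is not banded, we also require $U\le m$.

Below, $c$ denotes a large constant and $\kappa$ a small positive one. They may change from line to line. Unless stated otherwise, they depend only on $J,d,\beta,m$.

**Lemma 2.3 (Recurrence).** Let $\mathcal M$ be $m$-stable. There are constants $n_0$ and $\kappa_1\in(0,1)$ such that the following hold under every algorithm, conditionally on any history.

1. The number of decisions $\zeta$ and the duration $\theta$ of a new cycle satisfy $\mathbb Ee^{\kappa(\zeta+\theta)}\le c$.
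2. From $s\ne0$, with probability at least $1/2$, the process reaches $0$ after at most $n_0$ decisions at $s$. Hence it makes at most $2n_0$ such decisions in expectation.
3. Let $\eta(s,x)=\kappa_1^{1+\delta(s,x)}$, abbreviated $\eta$. The expected number of decisions at $s$, up to and including the next decision at $x$, is at most $1/\eta$. If $\eta n\ge1$, then with probability at least $1-e^{-\eta n}$, at least $\eta n$ further decisions are made at $x$ by the time $n$ further decisions have been made at $s$.
4. Every policy has a unique stationary law $\mu^\pi$, and $\kappa^{1+\ell(s)}\le\mu^\pi(s)\le ce^{-\kappa\ell(s)}$. Suppose the algorithm uses only actions in given nonempty sets $\mathcal D(x)\subseteq\mathcal A(x)$. Then a new cycle visits $s$ with probability between $\kappa\inf_\pi\mu^\pi(s)$ and $c\sup_\pi\mu^\pi(s)$, where $\pi$ ranges over the policies using these actions.

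*Proof.* Start at $s\ne0$. Let $s_n$ be the state after $n$ jumps and $\zeta_0$ the first $n$ with $s_n=0$. By (2.1), $U(s_{n\wedge\zeta_0})+n\wedge\zeta_0$ is a supermartingale with bounded increments. As in standard drift analysis [9], Azuma's inequality gives
$$\mathbb P\bigl(\zeta_0>n,\ U(s_n)\ge U(s)-n/2\bigr)\le e^{-\kappa n}. \tag{2.2}$$
In particular, $\mathbb P(\zeta_0>n)\le e^{-\kappa n}$ for $n\ge2U(s)$. Successors of $0$ have $U\le m$, and holding times are conditionally exponential with mean at most $m$. This proves part 1.

By (2.2), the probability that $s_n=s$ for some $n$ with $n_0\le n<\zeta_0$ is at most $\sum_{n\ge n_0}e^{-\kappa n}$. For large $n_0$ this is at most $1/2$, which proves part 2.

All positive transition probabilities are at least $p_0=1/(Jm^2)$, so the probability in Assumption 2.1(c) is at least $p_0^J$. Write $\delta=\delta(s,x)$, and group the decisions at $s$ into blocks of $B=n_0+J\delta+2$. Follow a shortest path from $s$ to $x$, or use part 2 and then a shortest path from $0$. Each block thus spans a decision at $x$ with conditional probability at least $p_1=p_0^{J\delta}/2$. Choose $\kappa_1$ so that $\eta\le p_1/(16B)$ for every $\delta$. Part 3 follows by comparison with a geometric variable and by Chernoff's bound.

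Every policy is therefore irreducible and positive recurrent. By renewal theory and parts 1 and 2, $\mu^\pi(s)$ is within constant factors of the probability that a cycle under $\pi$ visits $s$. This probability is at least $\eta(0,s)$ by part 3, and at most $ce^{-\kappa\ell(s)}$ by part 1.

Finally, the largest and smallest probabilities of reaching $s$ before $0$ with actions in $\mathcal D$ satisfy the dynamic programming equations. A policy attaining the extrema in these equations attains the corresponding probability, because cycles end almost surely. This proves part 4. ∎

Let $\mathcal V$ be the set of pairs $v=(\rho,h)$ such that $\rho\in\mathbb R$, $h(0)=0$, and $|h|$ is bounded by a polynomial in $\ell$. Define a local seminorm and a normalized advantage by
$$\|v\|_s=\frac{\max\{|\rho|,\ \max_{s\to j}|h(j)-h(s)|\}}{\omega(s)},$$
$$\Delta_z(q;v)=\frac{1}{\omega(s)}\Bigl(r'(z)-\rho+\sum_jq(j)\bigl[r(z)+h(j)-h(s)\bigr]\Bigr).$$
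The advantage is affine in $q$ and in $v$, and
$$\begin{aligned}|\Delta_z(q;v)-\Delta_z(q;v')|&\le(1+|q|)\,\|v-v'\|_s,\\ |\Delta_z(q;v)-\Delta_z(q';v)|&\le(J+\|v\|_s)\,|q-q'|.\end{aligned} \tag{2.3}$$
For nonempty action sets $\mathcal D=(\mathcal D(x))_x$, the Bellman residual is
$$\mathcal B_{\mathcal D}v(x)=\max_{a\in\mathcal D(x)}\Delta_{x,a}(q_{x,a};v).$$
We write $\mathcal B$ when all actions are allowed, and $\mathcal B_\pi$ when $\mathcal D(x)=\{\pi(x)\}$.

**Lemma 2.4 (Locality).** Let $\mathcal M$ be $m$-stable. For all $\mathcal D$, all $v,v'\in\mathcal V$ and all $s$,
$$\|v-v'\|_s\le c\sup_x e^{-\kappa\delta(s,x)}\,\bigl|\mathcal B_{\mathcal D}v(x)-\mathcal B_{\mathcal D}v'(x)\bigr|. \tag{2.4}$$
The equations $\mathcal B_\pi v=0$ and $\mathcal Bv=0$ have unique solutions $v^\pi=(\rho^\pi,h^\pi)$ and $v^*=(\rho^*,h^*)$ in $\mathcal V$. They satisfy $\|v^\pi\|_s,\|v^*\|_s\le c$ for all $s$.

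*Proof.* Put $(\rho,h)=v-v'$. A difference of two maxima is a convex combination of the differences of their terms. After reweighting by $\lambda$, we obtain probability vectors $\sigma(\cdot|x)$ such that
$$f(x):=\sum_a\sigma(a|x)\Bigl[\frac{\rho}{\lambda(x,a)}+h(x)-\sum_jp(j|x,a)h(j)\Bigr]$$
satisfies $|f(x)|\le c\,\omega(x)|\mathcal B_{\mathcal D}v(x)-\mathcal B_{\mathcal D}v'(x)|$.

For a sufficiently small $\kappa$, set $F(x)=\sup_ye^{-\kappa\operatorname{dist}(x,y)}|f(y)|$. Note that $F(x')\le e^{\kappa\operatorname{dist}(x,x')}F(x)$.

Run the jump chain with actions drawn from $\sigma$. If a stopping time $\zeta$ has an exponential tail, Dynkin's formula gives
$$h(x)=\mathbb E_xh(s_\zeta)+\mathbb E_x\sum_{n<\zeta}\Bigl[f(s_n)-\frac{\rho}{\lambda(s_n,a_n)}\Bigr].$$
We have $|f(s_n)|\le e^{\kappa n}F(x)$. Applying the formula to a cycle therefore yields $|\rho|\le cF(0)$. For any stopping time with uniform tail constants, it then yields
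$$|h(x)-\mathbb E_xh(s_\zeta)|\le c\,(F(x)+F(0)). \tag{2.5}$$

We claim that
$$\max_{s\to j}|h(j)-h(s)|\le c\,(F(s)+F(0)). \tag{2.6}$$
If $U\le m$, this follows from (2.2) and (2.5), with $\zeta$ the hitting time of $0$.

Suppose instead that the graph is banded. Let $I_s=\mathcal S\cap[s-J,s+J]$, let $\operatorname{osc}(s)$ be the oscillation of $h$ on $I_s$, and put $R=J^4+J+1$. For $s<R$, the function $U$ is bounded by $c$ on $I_s$. The preceding argument then gives $\operatorname{osc}(s)\le c(F(s)+F(0))$.

For $s\ge R$, start at $x\in I_s$ and let $\zeta$ be the first $n$ with $s_n\le s-R$. Then $s_\zeta\in I_{s-R}$. From any $y>s-R$ the chain enters $I_{s-R}$ no later than it hits $0$, so optional stopping gives
$$U(y)\ge\min_{I_{s-R}}U\ge U(x)-c.$$
By (2.2), $\zeta$ has a uniform exponential tail.

With probability at least a constant $\kappa_2$, the chain reaches $s$ within $J^3$ jumps, and hence before $\zeta$. Thus, for every $x\in I_s$, the law of $s_\zeta$ dominates $\kappa_2$ times its law from $s$. By (2.5),
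$$\operatorname{osc}(s)\le(1-\kappa_2)\operatorname{osc}(s-R)+c\,(F(s)+F(0)).$$
Now iterate, using $F(s-iR)\le e^{\kappa iRJ}F(s)$ and choosing $\kappa$ with $(1-\kappa_2)e^{\kappa RJ}<1$. This proves (2.6).

Since $\omega(x)\le\omega(s)(1+\delta(s,x))^\beta$, inequality (2.4) follows after halving $\kappa$. It implies both uniqueness statements.

For existence, let $\rho^\pi$ be the expected reward of a cycle under $\pi$ divided by its expected duration. Let $h^\pi(s)$ be the expected reward, less $\rho^\pi$ per unit time, collected from $s$ until $0$ is hit. It has polynomial growth by (2.2) and $U\le m\ell$. Conditioning on the first jump gives $\mathcal B_\pi v^\pi=0$. Taking $v'=0$ in (2.4) gives $\|v^\pi\|_s\le c$.

If two policies agree on $\{\ell\le n\}$, then (2.4) at $s=0$ shows that their gains differ by at most $ce^{-\kappa n}$. Hence $\rho^\pi$ attains its maximum on the compact product space of policies, say at $\pi^*$. If $\Delta_z(q_z;v^{\pi^*})>0$ for some $z=(s,a)$, switching to $a$ at $s$ would give a policy $\pi$ with
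$$\rho^\pi-\rho^{\pi^*}=\mu^\pi(s)\,\omega(s)\,\Delta_z(q_z;v^{\pi^*})>0.$$
This is impossible, so $\mathcal Bv^{\pi^*}=0$. ∎

The *gap* of a pair is
$$\phi^*(z)=-\omega(s)\,\Delta_z(q_z;v^*)/\lambda(z)\in[0,c\,\omega(s)].$$
A pair is *suboptimal* if its gap is positive. A policy is *optimal* if it uses no suboptimal pair. Let $\mu^*(s)$ and $\mu_*(s)$ be the supremum and infimum of $\mu^\pi(s)$ over optimal policies.

**Definition 2.5.** The class $\mathcal H_m$ consists of the $m$-stable models in which every suboptimal pair satisfies $\phi^*(s,a)\ge\omega(s)/m$. We put $\mathcal H=\bigcup_m\mathcal H_m$. The *regret* $R_T(\mathcal M)$ is $T\rho^*$ minus the reward collected in $[0,T]$.

The agent does not know $m$.

**Remark 2.6.** Suppose that $\mathcal S$ is finite and every policy is irreducible, as in [6]. Name the initial state $0$. Starting from $\{j\}$, repeatedly add the states all of whose actions can lead into the current set. This exhausts $\mathcal S$, since otherwise some policy would keep the complement closed. So every $j$ is reached within $|\mathcal S|$ jumps with positive probability, whatever the actions.

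Assumption 2.1 therefore holds with $d=\beta=0$. Assumption 2.2 holds with $U(s)$ equal to the largest expected number of jumps from $s$ to $0$. Thus every such model belongs to $\mathcal H$.

Let $N_n(z)$ count the uses of $z$ in the first $n$ cycles, and put
$$\Phi_n(\mathcal M)=\sum_z\phi^*(z)\,\mathbb EN_n(z).$$
The next lemma extends the regret decomposition of [5, 6].

**Lemma 2.7.** For every $m$-stable model, every algorithm and all $T\ge1$,
$$\Phi_{\lfloor\kappa T\rfloor}-c\le\mathbb ER_T\le\Phi_{\lceil cT\rceil}+c.$$

*Proof.* Let $\Gamma_i\ge0$ be the sum of the gaps in cycle $i$. Its conditional moments of any fixed order are bounded, by Lemma 2.3(1).

If $\tau$ is the holding time and $j$ the next state, then $\phi^*(z)$ is the mean of
$$(\rho^*-r'(z))\tau-r(z)+h^*(s)-h^*(j).$$
The terms in $h^*$ telescope over a cycle. So the regret of cycle $i$ has the same conditional mean as $\Gamma_i$.

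Let $\nu$ be the number of cycles begun by time $T$. If the last of them began in $(T-i-1,T-i]$, its duration exceeds $i$. The expected number of cycles begun in a unit interval is at most $c$. Summing over $i$ and using Lemma 2.3(1), we find that the length and duration of this last cycle have bounded moments. Since $\{\nu\ge i\}$ is known when cycle $i$ begins,
$$\Bigl|\mathbb ER_T-\mathbb E\sum_{i\le\nu}\Gamma_i\Bigr|\le c.$$

The variable $\nu-1$ is stochastically dominated by a Poisson variable of mean $JmT$. Also, $\mathbb P(\nu<i)\le c^ie^{-\kappa T}$ by Lemma 2.3(1). For suitable constants, both $\sum_{i>cT}\mathbb P(\nu\ge i)$ and $\sum_{i\le\kappa T}\mathbb P(\nu<i)$ are therefore bounded. The result follows. ∎

## 3. Instance-Dependent Regret Lower Bound

### 3.1. Preliminaries

As in [5, 6], an algorithm is *uniformly fast convergent* (UF) if $\mathbb ER_T(\mathcal M)=o(T^\alpha)$ for all $\mathcal M\in\mathcal H$ and $\alpha>0$. We call it *strongly UF* if
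$$\sup_{\mathcal M\in\mathcal H_m}\mathbb ER_T(\mathcal M)=o(T^\alpha)\qquad\text{for all }m\text{ and all }\alpha>0.$$

One observation $(j,\tau)$ has density $q(j)e^{-|q|\tau}$. The Kullback–Leibler divergence between two such laws is
$$I(q,\bar q)=\sum_j\frac{q(j)}{|q|}\,\varphi\Bigl(\frac{\bar q(j)}{q(j)}\Bigr),\qquad\varphi(x)=x-1-\log x.$$
When the entries of $q$ lie in $[1/m,m]$, elementary bounds on $\varphi$ give
$$\begin{aligned}I(q,\bar q)&\ge\kappa\min\{1,|q-\bar q|^2\},\\ |q-\bar q|+\sum_j\Bigl|\log\frac{q(j)}{\bar q(j)}\Bigr|&\le c\,(1+I(q,\bar q)).\end{aligned} \tag{3.1}$$

Fix $\mathcal M\in\mathcal H_m$. For a suboptimal pair $z$, and with $\inf\emptyset=\infty$, define
$$\begin{aligned}K(z)&=\inf\{I(q_z,\bar q):\bar q\in Q_z,\ \Delta_z(\bar q;v^*)>0\},\\ K_\varepsilon(z)&=\inf\{I(q_z,\bar q):\bar q\in Q_z,\ \Delta_z(\bar q;v^*)\ge\varepsilon\}.\end{aligned}$$
Then $K_\varepsilon(z)\downarrow K(z)$ as $\varepsilon\downarrow0$. Since $\Delta_z(q_z;v^*)\le-1/m^2$, inequalities (2.3) and (3.1) give $K(z)\ge\kappa$.

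Summing over suboptimal pairs, set
$$C(\mathcal M)=\sum_z\frac{\phi^*(z)}{K(z)}\in[0,\infty],\qquad \Lambda_T(\mathcal M)=\sum_{z=(s,a)}\frac{\phi^*(z)}{K(z)}\log\bigl(1+T\mu^*(s)\bigr).$$

By Lemma 2.3(4), the states with $\ell(s)>c\log T$ contribute at most $c$ to $\Lambda_T$. Assumption 2.1 gives
$$\sum_{z:\ \ell(s)\le n}\phi^*(z)\le cn^\gamma\qquad(n\ge1). \tag{3.2}$$
Hence $\Lambda_T\le c(\log T)^{\gamma+1}$ for $T\ge2$. Moreover, multiplying $T$ by a constant changes $\Lambda_T$ by $O((\log T)^\gamma)$.

We call $\mathcal M$ *regular* if its optimal policy is unique and
$$\chi(\varepsilon):=\sup_z\Bigl(\frac1{K(z)}-\frac1{K_\varepsilon(z)}\Bigr)\to0\qquad\text{as }\varepsilon\downarrow0.$$
The second condition is automatic when $\mathcal S$ is finite. It is also automatic when the rates are unconstrained, or constrained only by linear equalities such as a known arrival rate.

**Lemma 3.1.** If every $Q_z$ is the intersection of the open orthant with an affine subspace, then $\chi(\varepsilon)\to0$.

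*Proof.* Fix $K_0<\infty$, on which the constants may depend. Suppose that $\Delta_z(\bar q;v^*)>0$ and $I(q_z,\bar q)<K_0$. By (3.1), the entries of $\bar q$ lie in $[\kappa,c]$.

For small $\varepsilon$, the point $\bar q+m^2\varepsilon(\bar q-q_z)$ is therefore in $Q_z$. Its advantage is at least $\varepsilon$, and its divergence is at most $I(q_z,\bar q)+c\varepsilon$. Thus $\chi(\varepsilon)\le\max\{1/K_0,c\varepsilon\}$. Let $\varepsilon\to0$ and then $K_0\to\infty$. ∎

### 3.2. Main result

**Theorem 3.2 (Instance-dependent regret lower bound).** Let $\mathcal M\in\mathcal H$.

1. Suppose that only finitely many states have more than one optimal action. Then every UF algorithm satisfies
$$\liminf_{T\to\infty}\frac{\mathbb ER_T(\mathcal M)}{\log T}\ge C(\mathcal M).$$
2. Suppose that $\mathcal M$ is regular. Then every strongly UF algorithm satisfies
$$\mathbb ER_T(\mathcal M)\ge\Lambda_T(\mathcal M)-o\bigl((\log T)^{\gamma+1}\bigr).$$

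By Remark 2.6, part 1 contains the time-horizon lower bound of [6]. When $C(\mathcal M)=\infty$ it rules out logarithmic regret, and part 2 supplies a quantitative bound.

### 3.3. Proof of Theorem 3.2

We first show that changing one pair preserves our assumptions, with constants that do not depend on the pair. Bars denote quantities in the changed model.

**Lemma 3.3.** Let $\mathcal M\in\mathcal H_m$ and $K_0<\infty$. For each sufficiently small $\varepsilon>0$ there is $m'\ge m$ with the following property.

Let $z=(s,a)$ be any suboptimal pair, and let $\bar q\in Q_z$ satisfy $I(q_z,\bar q)\le K_0$ and $\Delta_z(\bar q;v^*)=\varepsilon$. Replace $q_z$ by $\bar q$ to obtain $\bar{\mathcal M}$. Then $\bar{\mathcal M}$ is $m'$-stable. Moreover, $\bar\phi^*(x,b)\ge\omega(x)/m'$ for every $(x,b)\ne z$ such that $x=s$ or $\phi^*(x,b)>0$.

*Proof.* Constants here may depend on $K_0$, but not on $z$ or $\varepsilon$. By (3.1), the entries of $\bar q$ lie in $[\kappa,c]$.

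*Stability.* If $s=0$, the same $U$ works. Otherwise, let $u(x)$ be the largest expected number of decisions at $s$ before $0$ is hit, for the controlled jump chain of $\bar{\mathcal M}$ started at $x$. Set $u(0)=0$.

A path with at most $n_0$ decisions at $s$ is at least $\kappa^{n_0}$ times as likely in $\bar{\mathcal M}$ as in $\mathcal M$. Lemma 2.3(2) therefore gives $u\le c$. Dynamic programming gives
$$u(x)\ge\mathbf 1\{x=s\}+\sum_j\bar p(j|x,b)u(j)\qquad\text{for all }x\ne0\text{ and all }b.$$
Hence $U+(m+1)u$ satisfies Assumption 2.2 for $\bar{\mathcal M}$, with $c$ in place of $m$.

*Pairs that were suboptimal.* We have $\bar{\mathcal B}v^*=\varepsilon\mathbf 1_{\{s\}}$. By (2.4) applied in $\bar{\mathcal M}$, $\|\bar v^*-v^*\|_x\le c\varepsilon$ for all $x$. For small $\varepsilon$, (2.3) shows that every suboptimal pair $(x,b)\ne z$ keeps a gap of at least $\omega(x)/(2m)$.

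*Other actions at $s$.* Let $\mathcal D$ allow all pairs except $z$. The operator $\mathcal B_{\mathcal D}$ is the same in both models. We have $\mathcal B_{\mathcal D}v^*=0$, while $\mathcal B_{\mathcal D}\bar v^*$ vanishes off $s$ and is nonpositive at $s$. Since $\Delta_z(\bar q;\bar v^*)\le0$, inequalities (2.3) and (2.4) give
$$\varepsilon\le c\,\|\bar v^*-v^*\|_s\le c\,|\mathcal B_{\mathcal D}\bar v^*(s)|.$$
Thus $\bar\phi^*(s,b)\ge\kappa\varepsilon\,\omega(s)$ for every $b\ne a$. ∎

The first and last steps work for any $\varepsilon>0$, so a positive advantage always makes $a$ uniquely optimal at $s$. If the advantage is nonpositive, then $v^*$ still solves the optimality equation and the old optimal actions remain optimal. Therefore $K(z)$ agrees with the quantity defined in [6].

The next bound holds for every algorithm and every horizon.

**Proposition 3.4.** Let $\mathcal M,\bar{\mathcal M}\in\mathcal H_m$ differ only at $z=(s,a)$. Suppose that $a$ is suboptimal at $s$ in $\mathcal M$ and uniquely optimal at $s$ in $\bar{\mathcal M}$. Then, for all $n\ge1$,
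$$I(q_z,\bar q_z)\,\mathbb EN_n(z)\ge\log\frac{n\mu_*(s)}{1+\Phi_n(\mathcal M)+\Phi_n(\bar{\mathcal M})}-c.$$

*Proof.* Under $\mathcal M$, call a cycle *marked* if it visits $s$ or contains a suboptimal decision. Compare the algorithm with one that switches to an optimal policy in place of its first suboptimal decision in the cycle. If the modified cycle visits $s$, the original cycle is marked. By Lemma 2.3(4), each cycle is thus marked with conditional probability at least $p=\kappa\mu_*(s)$.

Put $y=np/4$ and $\Psi=1+m\Phi_n(\mathcal M)+m\Phi_n(\bar{\mathcal M})$. Let $E$ be the event that actions other than $a$ are used at $s$ at least $y$ times in the first $n$ cycles.

The event $E$ occurs if at least $2y$ cycles are marked and at most $y$ decisions are suboptimal. By the inequalities of Chernoff and Markov,
$$\mathbb P(E^c)\le e^{-y/2}+m\Phi_n(\mathcal M)/y\le\Psi/y.$$
In $\bar{\mathcal M}$, the event $E$ entails at least $y$ suboptimal decisions. So $\bar{\mathbb P}(E)\le\Psi/y$.

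The action probabilities cancel in the likelihood ratio of the first $n$ cycles. By Wald's identity, its logarithm has mean $I(q_z,\bar q_z)\,\mathbb EN_n(z)$. The data processing inequality, used as in [7], gives
$$I(q_z,\bar q_z)\,\mathbb EN_n(z)\ge\mathbb P(E)\log\frac1{\bar{\mathbb P}(E)}-\log2.$$
Let $x=y/\Psi$. If $x\ge1$, the right side is at least $(1-1/x)\log x-\log2\ge\log x-2$. If $x<1$, the left side exceeds $\log x-2$ because it is nonnegative. ∎

*Proof of Theorem 3.2.* Fix $K_0$, and take $\varepsilon$ and $m'$ as in Lemma 3.3. Let $z$ satisfy $K_\varepsilon(z)<K_0$.

Moving $\bar q$ toward $q_z$ keeps it in $Q_z$ and does not increase the divergence. So $K_\varepsilon(z)$ is approached by points with advantage exactly $\varepsilon$, and Lemma 3.3 applies to them.

*Part 1.* The lemma controls all positive gaps of $\bar{\mathcal M}$, except those at the finitely many states where $\mathcal M$ has ties. Hence $\bar{\mathcal M}\in\mathcal H$. For a UF algorithm, Lemma 2.7 gives
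$$\log\bigl(1+\Phi_n(\mathcal M)+\Phi_n(\bar{\mathcal M})\bigr)=o(\log n).$$
Since $\mu_*(s)>0$, Proposition 3.4 yields $\liminf_n\mathbb EN_n(z)/\log n\ge1/K_\varepsilon(z)$. Let $\varepsilon\to0$ and $K_0\to\infty$, sum over an arbitrary finite set of pairs, and apply Lemma 2.7.

*Part 2.* The optimal policy is unique, so $\mu_*=\mu^*$ and all the models $\bar{\mathcal M}$ lie in the same class $\mathcal H_{m'}$. For a strongly UF algorithm, Proposition 3.4 and $N_n(z)\ge0$ give
$$K_\varepsilon(z)\,\mathbb EN_n(z)\ge\log(1+n\mu^*(s))-o(\log n),$$
uniformly over the pairs with $K_\varepsilon(z)<K_0$.

The remaining pairs have $1/K(z)\le\chi(\varepsilon)+1/K_0$. Thus, uniformly over all suboptimal pairs,
$$\mathbb EN_n(z)\ge\frac{\log(1+n\mu^*(s))}{K(z)}-\Bigl(\chi(\varepsilon)+\frac1{K_0}+o(1)\Bigr)\log n.$$
Multiply by $\phi^*(z)$ and sum over $\ell(s)\le c\log n$. By (3.2),
$$\Phi_n\ge\Lambda_n-c\Bigl(\chi(\varepsilon)+\frac1{K_0}+o(1)\Bigr)(\log n)^{\gamma+1},$$
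where $c$ does not depend on $K_0$ or $\varepsilon$. Take $n=\lfloor\kappa T\rfloor$ in Lemma 2.7. Then let $T\to\infty$, $\varepsilon\to0$ and $K_0\to\infty$, in this order. ∎

## 4. The CT-LEV Algorithm and Its Instance-Dependent Regret Upper Bound

### 4.1. The CT-LEV algorithm

The name stands for continuous-time local estimation and verification.

#### 4.1.1. Local estimator and likelihood ratios

Consider $n\ge1$ independent observations of a pair $z$. Suppose $n_j$ of them lead to $j$, and their total holding time is $\sigma_n$. Put
$$\hat q_z(j)=\frac{n_j}{\sigma_n},\qquad e_n=\max\Bigl\{\Bigl|\frac{\sigma_n}n-\frac1{\lambda(z)}\Bigr|,\ \max_j\Bigl|\frac{n_j}n-p(j|z)\Bigr|\Bigr\}.$$
Then $|\hat q_z-q_z|\le ce_n$ whenever $e_n\le\kappa$. Chernoff's bound gives
$$\mathbb P(e_n>\varepsilon)\le ce^{-\kappa n\varepsilon^2}\qquad(0<\varepsilon\le1). \tag{4.1}$$

The *window* $W(s,D)=\{x:\delta(s,x)\le D\}$ has at most $2JD^d$ states. Given estimates on this window, let $\operatorname{Fit}(s,D,\mathcal D)$ be a minimizer of
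$$\max_{x\in W(s,D)}\Bigl|\max_{a\in\mathcal D(x)}\Delta_{x,a}(\hat q_{x,a};v)\Bigr|\quad\text{over }\Bigl\{v\in\mathcal V:\sup_x\|v\|_x\le D\Bigr\}.$$
The feasible set is compact for pointwise convergence, and the objective is a continuous function of finitely many coordinates. So a minimizer exists, and we fix a measurable choice.

**Lemma 4.1.** Let $D\ge1$, and suppose all the estimates used have $e_n\le\varepsilon\le\kappa$. If $v$ is feasible and $\mathcal B_{\mathcal D}v=0$ on $W(s,D)$, then
$$\|\operatorname{Fit}(s,D,\mathcal D)-v\|_s\le cD(\varepsilon+e^{-\kappa D}).$$

*Proof.* By (2.3), the true and estimated residuals of any feasible point differ by at most $cD\varepsilon$ on the window. The minimizer therefore has true residual at most $cD\varepsilon$ there. Outside the window, both true residuals are at most $cD$. Apply (2.4). ∎

For verification we use the likelihood and its mixture over the orthant:
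$$\mathcal L_n(q)=e^{-|q|\sigma_n}\prod_jq(j)^{n_j},\qquad \mathcal L_n^{\rm mix}=\int\mathcal L_n(q)e^{-|q|}\,dq=\prod_j\frac{n_j!}{(1+\sigma_n)^{n_j+1}}.$$
Both equal $1$ when $n=0$. The ratio $\mathcal L_n^{\rm mix}/\mathcal L_n(q_z)$ is a nonnegative martingale of mean one. By Ville's inequality,
$$\mathbb P\Bigl(\sup_n\mathcal L_n^{\rm mix}/\mathcal L_n(q_z)\ge y\Bigr)\le1/y. \tag{4.2}$$

On the box $\frac n{n+1}q_z\le q\le q_z$ we have $\mathcal L_n(q)\ge e^{-1}\mathcal L_n(q_z)$. Hence $\mathcal L_n^{\rm mix}\ge\kappa(n+1)^{-J}\mathcal L_n(q_z)$. Together with (3.1), this shows that for every positive vector $\bar q$, with $I=I(q_z,\bar q)$,
$$\log\frac{\mathcal L_n^{\rm mix}}{\mathcal L_n(\bar q)}\ge n\bigl(I-ce_n(1+I)\bigr)-c\log(n+1). \tag{4.3}$$

#### 4.1.2. The algorithm

Episode $k\ge1$ consists of cycles $2^{k-1},\dots,2^k-1$. Its parameters are
$$b_k=\lceil k^{1/3}\rceil,\qquad D_k=\bigl\lceil\sqrt{\log(k+1)}\bigr\rceil,\qquad D'_k=\lceil\log^2(k+1)\rceil.$$
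Each pair has three separate records of observations, called *pilot*, *test* and *routine*. The records are kept from one episode to the next.

Every episode begins in *normal mode*, with pilot size $b=b_k$. It may switch to *safe mode*, where $b=k^4$. The algorithm uses three definitions.

- The *candidate* at $s$ is an action maximizing $\Delta_{s,a}(\hat q_{s,a};\hat v)$, with ties broken in a fixed order. Here $\hat v=\operatorname{Fit}(s,D_k,\mathcal A)$, and all estimates use the first $b$ pilot observations. The normal-mode candidate is denoted by $\pi_k(s)$.
- The *evaluation* at $s$ is $\hat v_s=\operatorname{Fit}(s,D'_k,\pi_k)$. It uses the first $k^4$ routine observations of each pair $(x,\pi_k(x))$ with $x\in W(s,D'_k)$. It is *available* once these candidates and observations are available.
- Let $n$ be the size of the test record of $z=(s,a)$, and let $V$ be the number of decisions made so far at $s$. The action $a$ is *open* if some $\bar q\in Q_z$ satisfies
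$$\Delta_z(\bar q;\hat v_s)>2k^{-1/2}(1+|\bar q|)\quad\text{and}\quad\mathcal L_n^{\rm mix}<V\mathcal L_n(\bar q), \tag{4.4}$$
where the likelihoods are computed from the test record.

> **Algorithm 1 (CT-LEV).** At state $s$ in episode $k$, use the first rule that applies.
>
> 1. If some pair at a state of $W(s,D_k)$ has fewer than $b$ pilot observations, play an action at $s$ with the fewest pilot observations. Add the outcome to its pilot record.
> 2. If the mode is normal, $\hat v_s$ is available, and some action is open, select an open action. If it already has $k^4$ test observations, enter safe mode for the rest of the episode and return to rule 1. Otherwise play it and add the outcome to its test record.
> 3. Play the candidate and add the outcome to its routine record.

The confidence level in (4.4) is set by the number of visits to $s$, rather than by the elapsed time. This is what produces $\log(1+T\mu^*(s))$ in place of $\log T$.

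### 4.2. Regret upper bound

**Theorem 4.2.** For every $m$ there is $c=c(J,d,\beta,m)$ such that CT-LEV satisfies
$$\mathbb ER_T(\mathcal M)\le\Lambda_T(\mathcal M)+c\,(\log T)^{\gamma+1/2}$$
for all $\mathcal M\in\mathcal H_m$ and all $T\ge2$. In particular, CT-LEV is strongly UF.

The algorithm needs neither $T$ nor $m$. The constant $c$ is very large, and we have not tried to optimize it. For a family of banded graphs with common $J,\beta,m$, it does not depend on the number of states.

**Corollary 4.3.**

1. For every finite model of [6], with or without known rate bounds, CT-LEV satisfies
$$\mathbb ER_T\le C(\mathcal M)\log T+c\sqrt{\log T}\quad(T\ge2),\qquad\lim_{T\to\infty}\frac{\mathbb ER_T}{\log T}=C(\mathcal M).$$
2. Let $\mathcal M\in\mathcal H$ be regular, with $\liminf_n n^{-\gamma}\sum_{z:\,\ell(s)\le n}\phi^*(z)/K(z)>0$. Then $\Lambda_T\asymp(\log T)^{\gamma+1}$. Every strongly UF algorithm has $\liminf_T\mathbb ER_T/\Lambda_T\ge1$, and CT-LEV has $\mathbb ER_T/\Lambda_T\to1$.

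*Proof.* For part 1, take $\gamma=0$ in Theorems 3.2(1) and 4.2. For part 2, Lemma 2.3(4) gives $T\mu^*(s)\ge\sqrt T$ when $\ell(s)\le\kappa\log T$ and $T$ is large. This yields the order of $\Lambda_T$. Now apply Theorems 3.2(2) and 4.2. ∎

**Example 4.4 (Service control in a single-server queue).** Customers arrive at a known rate $\alpha$, and the holding cost is $s$ per unit time when $s$ customers are present. Thus $r=0$ and $r'(s,a)=-s$. State $0$ has one action. At each $s\ge1$ there are $A\ge2$ service modes, whose positive rates are unknown and may depend on $s$. The graph is banded and $d=\beta=1$.

Suppose the true rate of mode $a$ is $\nu_a$ at every $s\ge1$, with $\nu_1>\nu_a>\alpha$ for $a\ne1$. The learner is not told that the rates are constant. A multiple of $s$ satisfies (2.1). Direct substitution gives
$$\rho^*=-\frac{\alpha}{\nu_1-\alpha},\qquad h^*(s)=-\frac{s(s+1)}{2(\nu_1-\alpha)},\qquad \mu^*(s)=\Bigl(1-\frac\alpha{\nu_1}\Bigr)\Bigl(\frac\alpha{\nu_1}\Bigr)^s.$$
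A changed service rate has positive advantage exactly when it exceeds $\nu_1$. Hence, for $s\ge1$ and $a\ne1$,
$$\phi^*(s,a)=\frac{s(\nu_1-\nu_a)}{(\nu_1-\alpha)(\alpha+\nu_a)},\qquad K(s,a)=\frac{\nu_1-\nu_a-\nu_a\log(\nu_1/\nu_a)}{\alpha+\nu_a}.$$
The model lies in $\mathcal H$ and is regular by Lemma 3.1. Comparison with an integral gives
$$\sum_ss\log(1+T\mu^*(s))\sim\frac{(\log T)^3}{6\log^2(\nu_1/\alpha)}.$$
The optimal regret among strongly UF algorithms is therefore asymptotic to
$$\frac{(\log T)^3}{6(\nu_1-\alpha)\log^2(\nu_1/\alpha)}\sum_{a\ne1}\frac{\nu_1-\nu_a}{\nu_1-\nu_a-\nu_a\log(\nu_1/\nu_a)}.$$

The next result explains why Theorem 3.2 has two parts. Without uniformity, an algorithm can trust its guess about the distant states of one favored model.

**Proposition 4.5.** For every $\mathcal M_0\in\mathcal H$ and every function $\psi(T)\to\infty$, some UF algorithm satisfies $\mathbb ER_T(\mathcal M_0)\le\psi(T)\log T$ for all large $T$.

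### 4.3. Proof of Theorem 4.2

Fix $\mathcal M\in\mathcal H_m$. The *cost* of a decision means its gap.

We realize the records as independent infinite i.i.d. sequences whose entries are revealed when requested. This leaves the law of the process unchanged. It also defines $\pi_k$ on all of $\mathcal S$ as a function of the pilot records alone.

We consider only episodes $k\ge k_0$, for a large constant $k_0$. The earlier episodes have total expected cost at most $c$.

#### 4.3.1. Failing estimates

For a large constant $c_1$, let $G_k$ be the event on which the following three statements hold.

- **(G1)** Each of the first $2^k$ cycles has at most $c_1k$ decisions.
- **(G2)** Let $\ell(s),\ell(x)\le2c_1k$ and $\eta(s,x)n\ge k^2$. Among the first $c_1k2^k$ decisions, every consecutive stretch with $n$ decisions at $s$ has at least $\eta(s,x)n$ decisions at $x$.
- **(G3)** Every record of every pair with $\ell(s)\le2c_1k$ satisfies $e_{k^4}\le k^{-5/4}$.

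Lemma 2.3, inequality (4.1) and union bounds give $\mathbb P(G_k^c)\le c8^{-k}$. The cost of episode $k$ has $L^2$ norm at most $c2^k$. By the Cauchy–Schwarz inequality, the expected costs on the events $G_k^c$ sum to at most $c$.

On $G_k$, at most $c_1k2^k$ decisions are made by the end of episode $k$, all at states with $\ell(s)\le c_1k$. For large $k$, every window needed below for these decisions lies in $\{\ell\le2c_1k\}$.

Suppose the pilot estimates on $W(s,D_k)$ have $e_b\le D_k^{-2}$. By Lemma 4.1 and (2.3), the estimated advantages at $s$ are then within $c/D_k$ of $\Delta_{s,a}(q_{s,a};v^*)$. These numbers are either zero or at most $-1/m^2$. So the candidate is optimal for large $k$. In particular, all safe-mode candidates played on $G_k$ are optimal.

Let $F_k$ be the event that $\pi_k(s)$ is optimal whenever $\ell(s)\le2c_1k$. It depends only on the pilot records. By (4.1),
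$$\mathbb P(F_k^c)\le k^c\exp(-\kappa b_k/D_k^4)\le c\exp(-k^{1/4}). \tag{4.5}$$

For large $k$ we also have $cD'_k(k^{-5/4}+e^{-\kappa D'_k})\le k^{-1/2}$. By Lemma 4.1, every evaluation used in episode $k$ therefore satisfies
$$\|\hat v_s-v^{\pi_k}\|_s\le k^{-1/2}\ \text{ on }G_k,\qquad\|\hat v_s-v^*\|_s\le k^{-1/2}\ \text{ on }G_k\cap F_k. \tag{4.6}$$

#### 4.3.2. Bounding the number of suboptimal decisions

We treat in turn the pilot decisions, the episodes with a wrong candidate, and the tests of correct candidates.

**Lemma 4.6.** For each $s$, the expected number of normal-mode uses of rule 1 at $s$ in the first $L$ episodes is at most $c\sqrt L$.

*Proof.* Let $\Xi$ be the number of pilot observations still needed to bring every pair on $W(s,D_L)$ up to $b_L$. It never increases, and initially it is at most $cD_L^db_L$.

At a decision being counted, in episode $k\le L$, some $x\in W(s,D_L)$ has an action with fewer than $b_k$ pilot observations. The next decision at $x$, which is the current one if $x=s$, then uses rule 1 and lowers $\Xi$. By Lemma 2.3(3), the expected number of decisions at $s$ until then is at most $\kappa_1^{-1-D_L}$.

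The total expectation is at most $c\,\kappa_1^{-1-D_L}D_L^db_L=L^{1/3+o(1)}$. ∎

**Lemma 4.7.** The expected cost of episode $k$ on $G_k\setminus F_k$, excluding normal-mode uses of rule 1, is at most $c\exp(c\log^2k-k^{1/4})$.

*Proof.* Work on $G_k$. Rule 2 plays each pair at most $k^4$ times, so its total cost is at most $k^c$.

In safe mode, by (G2), the pilot records on $W(s,D_k)$ are complete after $\lceil\kappa_1^{-1-D_k}Jk^4\rceil$ decisions at $s$. From then on the decisions at $s$ are optimal. So safe mode also costs at most $k^c$.

It remains to bound the number of normal-mode decisions at a state $s$ with $\ell(s)\le c_1k$ where $\pi_k(s)$ is suboptimal. Condition on the pilot records, so that $\pi_k$ is fixed.

*An improving pair lies nearby.* The pair $(s,\pi_k(s))$ has advantage zero at $v^{\pi_k}$ and at most $-1/m^2$ at $v^*$. Hence $\|v^{\pi_k}-v^*\|_s\ge\kappa$. Since $0\le\mathcal Bv^{\pi_k}\le c$, inequality (2.4) provides a pair $z'=(x,a')$ with
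$$\delta(s,x)\le c_2,\qquad\Delta_{z'}(q_{z'};v^{\pi_k})\ge\kappa.$$

Let $Y=\sup_n\mathcal L_n^{\rm mix}/\mathcal L_n(q_{z'})$, computed on the test record of $z'$. That record is independent of the pilot records, so (4.2) holds conditionally. By (4.6), the true vector $q_{z'}$ satisfies (4.4) whenever $\hat v_x$ is available and more than $Y$ decisions have been made at $x$.

*The error is detected.* Put $R=c_2+D_k+D'_k$ and
$$n_*=\bigl\lceil\kappa_1^{-1-R}\bigl((J+1)k^4+Y+1\bigr)\bigr\rceil.$$
Suppose that normal mode contains three consecutive stretches, each with $n_*$ decisions at $s$. By (G2), each stretch has more than $(J+1)k^4+Y$ decisions at every state of $W(s,R)$.

- The first stretch completes the pilot records on $W(s,R)$. Rule 1 then no longer applies at any state of $W(x,D'_k)$.
- In the second stretch, at most $Jk^4$ decisions at any such state are tests. The others complete the routine records, so $\hat v_x$ becomes available.
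- In the third stretch, $a'$ is always open. Every decision at $x$ must then be a test, but at most $Jk^4$ tests can be made there.

This is a contradiction. The number of normal-mode decisions at $s$ is thus at most $\min\{3n_*,c_1k2^k\}$.

By (4.2), the conditional mean of $\min\{Y,c_1k2^k\}$ is at most $ck$. The conditional mean of our bound is therefore at most $\exp(c\log^2k)$. Multiply by the gaps, sum over $s$, and apply (4.5). ∎

Let $V_L(s)$ be the number of decisions at $s$ in the first $L$ episodes.

**Lemma 4.8.** On $G_k\cap F_k$, episode $k$ never enters safe mode. For a suboptimal pair $z=(s,a)$, the expected number of its tests in those episodes $k_0\le k\le L$ for which $G_k\cap F_k$ holds is at most
$$\frac{\mathbb E\log(1+V_L(s))}{K(z)}+c\sqrt L.$$

*Proof.* On $G_k\cap F_k$, inequalities (2.3) and (4.6) show that any $\bar q$ satisfying (4.4) has
$$\Delta_z(\bar q;v^*)>k^{-1/2}. \tag{4.7}$$
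Since $\Delta_z(q_z;v^*)\le0$, inequalities (2.3) and (3.1) imply $I(q_z,\bar q)\ge\kappa/k$.

For $n=k^4$, (G3) and (4.3) then give $\log(\mathcal L_n^{\rm mix}/\mathcal L_n(\bar q))\ge\kappa k^3$. This contradicts (4.4), because $\log V\le ck$. So safe mode is not entered.

Now let $z$ be suboptimal. If $K(z)=\infty$, then (4.7) is impossible and $z$ is not tested. Otherwise (4.7) gives $I(q_z,\bar q)\ge K(z)\ge\kappa$.

Suppose a test is made when the record has size $n$, with $1\le n\le L^4$. Combining (4.3) with (4.4) and dividing by $I(q_z,\bar q)$ yields
$$n(1-c_3e_n)\le y:=\frac{\min\{\log(1+V_L(s)),cL\}}{K(z)}+c\log(L+1). \tag{4.8}$$
Each record size accounts for at most one test over all episodes. It therefore suffices to count the solutions of (4.8).

Choose a deterministic $n_1\le cL$ with $n_1\ge2y$. Solutions $n\le n_1$ satisfy $n\le y+c_3\max_{i\le n_1}ie_i$. The quantity $ie_i$ is the largest absolute value among at most $J+1$ centered random walks with bounded step variance. Doob's inequality gives $\mathbb E\max_{i\le n_1}ie_i\le c\sqrt L$.

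Solutions $n>n_1$ require $e_n\ge1/(2c_3)$. Their expected number is at most $c$ by (4.1). ∎

#### 4.3.3. Completing the proof

On $G_k\cap F_k$, rule 3 has no cost. The bounds in Lemma 4.7 are summable in $k$. With $n=2^L-1$ and $L\ge2$, Lemmas 4.6–4.8, inequality (3.2) and Jensen's inequality give
$$\Phi_n\le\sum_{z:\ \ell(s)\le c_1L}\frac{\phi^*(z)}{K(z)}\log\bigl(1+\mathbb EV_L(s)\bigr)+cL^{\gamma+1/2}. \tag{4.9}$$
Since $\mathbb EV_L(s)\le cn$, this already yields the crude bound $\Phi_n\le cL^{\gamma+1}$.

We use the crude bound to compare the visit counts with $\mu^*$. Apply Lemma 2.3(4) to the modified algorithm from the proof of Proposition 3.4. It shows that a cycle visits $s$ and contains no suboptimal decision with probability at most $c\mu^*(s)$.

The expected number of cycles that do contain a suboptimal decision is at most $m\Phi_n$. By Lemma 2.3(2), the first visit to $s$ in a cycle is followed by at most $c$ further visits in that cycle, in expectation. Hence
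$$\mathbb EV_L(s)\le c\,\bigl(n\mu^*(s)+L^{\gamma+1}\bigr),$$
and so
$$\log(1+\mathbb EV_L(s))\le\log(1+n\mu^*(s))+c\log L.$$

Substituting in (4.9) gives $\Phi_n\le\Lambda_n+cL^{\gamma+1/2}$. Take the least $L\ge2$ with $2^L-1\ge\lceil cT\rceil$ and apply Lemma 2.7. Since $\Lambda_n\le\Lambda_T+c(\log T)^\gamma$, the regret bound follows.

Finally, $\Lambda_T\le c(\log T)^{\gamma+1}$ uniformly on $\mathcal H_m$. So the algorithm is strongly UF. ∎

### 4.4. Proof of Proposition 4.5

Let $\pi_0$ be optimal for $\mathcal M_0$. Choose positive integers $u_k\uparrow\infty$ with $u_k\le D_k$, and keep the same episodes as before.

In episode $k$, follow $\pi_0$, except that each pair with $\ell(s)\le u_k$ is played, whenever its state is visited, until its pilot record has $u_k^3k$ entries. Once all these records are complete, check whether all their estimates lie within $1/u_k$ of the rates of $\mathcal M_0$. If they do, continue with $\pi_0$. If not, run a fresh copy of CT-LEV from the next cycle until the episode ends.

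Under $\mathcal M_0$, the pilot decisions in the first $L$ episodes cost at most $cu_L^{\gamma+3}L$. By (4.1), the check in episode $k$ fails with probability at most $cu_k^de^{-\kappa u_kk}$. The resulting expected costs are summable. If $u_k$ grows slowly enough, Lemma 2.7 gives the required bound.

Now fix $\mathcal M\ne\mathcal M_0$ in $\mathcal H$, and let constants depend on $\mathcal M$. For large $k$, the two models differ by more than $2/u_k$ at a checked pair. The check then passes with probability at most $ce^{-\kappa u_kk}$, which again contributes a summable cost.

By Lemma 2.3(3) with $s=0$, completing the records takes at most $k^c$ cycles in expectation. By Theorem 4.2 and Lemma 2.7, the fresh copy of CT-LEV has expected cost at most $k^c$. The regret under $\mathcal M$ is thus polylogarithmic, and the algorithm is UF. ∎

## 5. Conclusion

We have identified the leading term of the optimal instance-dependent regret for a class of average-reward CTMDPs with countably many states. For finite state spaces it is the lower bound of Gao and Zhou, which CT-LEV attains with a finite-time remainder and without known rate bounds. For infinite state spaces it depends on the tail of the optimal stationary law and can be a higher power of $\log T$.

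Several questions remain. Our locality estimate needs a banded graph or a bounded Lyapunov function, and we do not know whether $\Lambda_T$ is the optimal regret for general queueing networks. It would also be useful to allow unstable policies or gaps that tend to zero, and to attain the same leading term with moderate lower-order constants.
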